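# Probability + Voting = Support: The Trust Logics of Simple Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logic SBTrust of Aldini, Ciabattoni, Pichler and Tagliaferri is meant to combine several factors of trust, but its models contain only an unanalysed likelihood relation. We ask which logic results if each factor is a probability distribution on a finite set of states and the factors compare states by voting. We answer this for every proper simple game. Dictatorships give SBTrust with rational monotonicity, oligarchies give SBTrust with cautious monotonicity, and every other such rule gives exactly SBTrust. Hence three factors are necessary and sufficient. Excluding voting cycles changes the answer for just one rule, up to idle factors: the majority of three. Its logic then has no finite axiomatization over SBTrust, although it remains PSPACE-complete and proves no new Boolean combination of trust statements.

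## 1 Introduction

*Multi-factor trust* is trust that rests on several sources of evidence at once. An online customer, for instance, may consult the policies of a marketplace, the reputation of a vendor, and her own view of the vendor's intentions. These sources can disagree about what is likely to happen.

Aldini, Ciabattoni, Pichler and Tagliaferri [2] introduced SBTrust with such situations in mind. They define trust by $T_\varphi\psi := B\varphi\land B(\varphi\leadsto\psi)$. Here $B$ is belief, and the support formula $\varphi\leadsto\psi$ says that the most likely $\varphi$-states satisfy $\psi$. They reject cautious monotonicity (**CM**) for support. In finite models this forces them to allow a non-transitive relation of likelihood, which no single probability distribution provides. The factors that motivate the logic play no part in determining this relation.

We ask whether *disagreement among the factors accounts for exactly the logic SBTrust, and if so, how many factors are needed and how they must be combined*. We let each factor be a probability distribution on a finite set of states. One state is more likely than another if a winning coalition of factors gives it a higher probability.

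The table gives the answer for all proper simple games. Its middle column imposes the limitedness condition of [2], that every non-empty definable set of states has a most likely member. Its right column requires this under every valuation, which amounts to excluding voting cycles.

| Rule | Limited models | Acyclic models |
|---|---|---|
| dictatorship | SBTrust + rational monotonicity | the same |
| oligarchy of two or more factors | SBTrust + **CM** | the same |
| majority of three factors | SBTrust | no finite axiomatization over SBTrust |
| any other rule | SBTrust | SBTrust |

Sect. 2 reduces all rules to four. Sects. 3 and 4 give the syntax and semantics, and Sect. 5 proves the completeness results. Sect. 6 treats the exceptional logic.

### 1.1 Aggregated likelihood: state of the art

Three lines of work are close to ours.

- **Preference semantics.** Support is the flat fragment of Åqvist's logic $\mathbb F$ [2], which is complete for limited preference models [16]. Rozplokhas [18] showed that finite acyclic models suffice. We restrict these further, to the relations obtained from three rankings by one fixed rule. We borrow from [18] the use of chains of maximal states, cycles of duplicates, and truth-preserving copying of states. The representations behind the first two rows of the table are classical [1, 6, 8, 10]. In a similar spirit, Marti [12] obtains preferential conditional logic from convexity in the plane.

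- **Aggregation of orders.** Doyle and Wellman [5] apply Arrow's theorem to default reasoning, and Andréka, Ryan and Schobbens [3] characterize operators for combining preference relations. Both require a transitive result. McGarvey [13] showed that every finite asymmetric relation is a majority relation, but the number of voters needed is unbounded [19]. His theorem therefore does not determine the logic of any fixed rule.

- **Logics of majority.** Pauly [17] axiomatizes collective acceptance of formulas. Moss and Pedersen [14] prove that a logic of "more than half" is not finitely axiomatizable. In those logics a majority accepts a proposition. Here a fixed electorate compares states, and formulas see only the unbeaten states.

To our knowledge, the last two rows of the table are new, as are the properties of the exceptional logic.

**Example 1.** A customer receives a defective item ($\mathit{Def}$). She may be refunded ($\mathit{Ref}$), and the vendor may be good ($\mathit{Good}$). Three factors assess three states.

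| State | True variables | Policy | Reputation | Cognitive |
|---|---|---|---|---|
| $s_1$ | $\mathit{Def},\mathit{Ref}$ | 0.5 | 0.3 | 0.2 |
| $s_2$ | $\mathit{Def}$ | 0.3 | 0.2 | 0.5 |
| $s_3$ | $\mathit{Def},\mathit{Ref},\mathit{Good}$ | 0.2 | 0.5 | 0.3 |

Suppose she accepts a comparison when policy and at least one other factor agree on it. Then $s_1$ beats $s_2$ and $s_2$ beats $s_3$, while $s_1$ and $s_3$ are incomparable. So $\mathit{Def}\leadsto\mathit{Ref}$ and $\mathit{Def}\leadsto\neg\mathit{Good}$ hold, but $(\mathit{Def}\land\mathit{Ref})\leadsto\neg\mathit{Good}$ fails. This is the countermodel to **CM** given in [2]. If any two factors may decide, then $s_3$ also beats $s_1$, and no state is most likely.

## 2 Voting among factors

### 2.1 Rules and profiles

**Definition 1.** A *rule* (a proper simple game) on a finite set $N$ of *factors* is a non-empty family $\mathcal W$ of subsets of $N$ that is closed under supersets and satisfies $X\cap Y\neq\emptyset$ for all $X,Y\in\mathcal W$. Its members are the *winning* coalitions, and the other subsets are *losing*.

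A *profile* on a finite non-empty set $S$ assigns to each $c\in N$ a probability distribution $P_c$ on $S$. It induces the asymmetric relation
$$s\succ t\quad\text{iff}\quad\{c: P_c(s)>P_c(t)\}\in\mathcal W,$$
read "$s$ beats $t$".

Adding a constant and normalizing turns any real function on $S$ into a positive distribution with the same order. We therefore describe profiles by arbitrary real *scores*, and write $s^c$ for the score that factor $c$ gives to $s$.

### 2.2 Four kinds of rules

We use four basic rules, listed with their minimal winning coalitions:
$$\mathsf{Dict}:\{1\}\qquad \mathsf{Both}:\{1,2\}\qquad \mathsf{Veto}:\{1,2\},\{1,3\}\qquad \mathsf{Maj}:\{1,2\},\{1,3\},\{2,3\}.$$
The first three always induce acyclic relations, since the winner has the higher first score.

A rule with a single minimal winning coalition is a *dictatorship* if that coalition has one member, and an *oligarchy* otherwise. A *triumvirate* is a rule whose minimal winning coalitions are the three pairs in a three-element set. It induces the same relations as $\mathsf{Maj}$. We call all remaining rules *generic*.

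A rule $\mathcal W$ *simulates* a rule $\mathcal V$ on $\{1,\dots,k\}$ if there are disjoint $N_1,\dots,N_k\subseteq N$ such that $\bigcup_{i\in J}N_i\in\mathcal W$ iff $J\in\mathcal V$. Every relation induced by $\mathcal V$ is then induced by $\mathcal W$: give the factors in $N_i$ the $i$-th distribution, and all other factors the uniform one.

**Lemma 1.** *Dictatorships simulate $\mathsf{Dict}$. Oligarchies and triumvirates simulate $\mathsf{Both}$. Generic rules simulate $\mathsf{Veto}$.*

*Proof.* For the first claim take the dictator. For the second, split a minimal winning coalition into two non-empty parts.

For the third it suffices to find winning $X,Y$ such that $X\cap Y$ and the symmetric difference $X\triangle Y$ are losing. We can then take $N_1=X\cap Y$, $N_2=X\setminus Y$ and $N_3=Y\setminus X$.

Choose distinct minimal winning $X,Y$ with $|X\cup Y|$ least. Then $X\cap Y$ is non-empty and losing. We are done unless $X\triangle Y$ contains a minimal winning $Z$. Such a $Z$ differs from $X$ and $Y$, so our choice gives $X\cup Z=Y\cup Z=X\cup Y$. Hence $Z=X\triangle Y$. Thus there are three disjoint non-empty sets $G_1,G_2,G_3$ whose pairwise unions are minimal winning.

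Suppose all three were singletons. Every winning coalition meets the three pairs, so it would contain one of them, and the rule would be a triumvirate. We may therefore assume that there is $G$ with $\emptyset\ne G\subsetneq G_1$. The winning coalitions $G_1\cup G_2$ and $G\cup G_2\cup G_3$ have intersection $G\cup G_2$ and symmetric difference $(G_1\setminus G)\cup G_3$. Both are proper subsets of minimal winning coalitions, hence losing. ∎

## 3 Syntax and axiomatization

We recall the system of [2]. The letters $\varphi,\psi,\chi$ range over propositional formulas. General formulas $\alpha$ are built from these and from the support formulas $\varphi\leadsto\psi$ by Boolean connectives and $B$.

**Definition 2.** SBTrust consists of classical logic, the axioms and rules of $\mathbb{KD}4$ for $B$, and the following.

- **ID**: $\varphi\leadsto\varphi$.
- **ST**: $(\varphi\leadsto\bot)\to\neg\varphi$.
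- **SH**: $((\varphi\land\psi)\leadsto\chi)\to(\varphi\leadsto(\psi\to\chi))$.
- **LL+**: $(\neg(\varphi\leftrightarrow\psi)\leadsto\bot)\to((\varphi\leadsto\chi)\leftrightarrow(\psi\leadsto\chi))$.
- **RCK**: from $\bigwedge_i\varphi_i\to\varphi$ infer $\bigwedge_i(\psi\leadsto\varphi_i)\to(\psi\leadsto\varphi)$.
- $\mathbf{S5_F}$: from $\lambda\to\chi$ infer $\lambda\to(\neg\chi\leadsto\bot)$, where $\lambda$ is a conjunction of possibly negated support formulas.

The system $\mathrm{SBTrust}+\Sigma$ has all substitution instances of the formulas in $\Sigma$ as additional axioms. We identify a system with its set of theorems. The two additional axioms we need are cautious and rational monotonicity:
$$\mathbf{CM}:\ ((\varphi\leadsto\chi)\land(\varphi\leadsto\psi))\to((\varphi\land\psi)\leadsto\chi),$$
$$\mathbf{RM}:\ ((\varphi\leadsto\chi)\land\neg(\varphi\leadsto\neg\psi))\to((\varphi\land\psi)\leadsto\chi).$$

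## 4 Semantics

The truth conditions of [2] depend only on the strict part of the likelihood relation, so we take that part as primitive.

**Definition 3 (Trust model).** A *cell* is a non-empty set of states with a valuation and an asymmetric relation $\succ$. For a set $X$ of its states, $\mathit{most}(X)$ consists of the members of $X$ that no member of $X$ beats. The set of $\varphi$-states of the cell is written $\|\varphi\|$. The cell is *limited* if $\|\varphi\|\neq\emptyset$ implies $\mathit{most}(\|\varphi\|)\neq\emptyset$ for every $\varphi$.

A *Trust model* is a disjoint union of limited cells with a serial and transitive relation $R$ on all its states. The formula $\varphi\leadsto\psi$ holds at $s$ if $\mathit{most}(\|\varphi\|)\subseteq\|\psi\|$ in the cell of $s$. The formula $B\alpha$ holds at $s$ if $\alpha$ holds at all $R$-successors of $s$.

**Fact 1** ([2]). *The theorems of SBTrust are exactly the formulas true at all states of all Trust models.*

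The inference rules also preserve truth at all states of a fixed model. For $\mathbf{S5_F}$, this is because a support formula has the same truth value throughout a cell.

**Definition 4.** A *$\mathcal W$-cell* is a finite cell whose relation is induced by a profile under $\mathcal W$. A *$\mathcal W$-model* is a Trust model all of whose cells are $\mathcal W$-cells. We write $L(\mathcal W)$ for the set of formulas valid in all $\mathcal W$-models, and $L^{ac}(\mathcal W)$ for the set of formulas valid in those whose cells are acyclic.

A finite cell is limited under every valuation iff it is acyclic. So $L^{ac}(\mathcal W)$ is the logic of frames, whereas $L(\mathcal W)$ is the logic of models.

**Definition 5 (Type).** Fix a finite set $Q$ of variables and a cell. Let $\Omega$ be the set of $Q$-valuations occurring in the cell. For $A\subseteq\Omega$, an *$A$-state* is a state whose valuation lies in $A$. Let $f(A)$ be the set of valuations of the $A$-states that no $A$-state beats. The pair $(\Omega,f)$ is the *$Q$-type* of the cell.

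Cells of the same $Q$-type satisfy the same support formulas over $Q$. Types obey standard conditions from choice theory, see, e.g., [11].

**Lemma 2.** *The type of a limited cell satisfies, for all non-empty $A\subseteq A'\subseteq\Omega$:*

- (C1) $\emptyset\ne f(A)\subseteq A$;
- (C2) $f(A')\cap A\subseteq f(A)$.

*If the cell satisfies the instances over $Q$ of* **CM**, *respectively* **RM**, *then also:*

- (C3) *$f(A')\subseteq A$ implies $f(A)\subseteq f(A')$; respectively*
- (C4) *$f(A')\cap A\neq\emptyset$ implies $f(A)\subseteq f(A')$.*

*Proof.* (C1) follows from limitedness. (C2) holds because a state unbeaten in a set is unbeaten in its subsets. For (C3) and (C4), let $\varphi,\psi,\chi$ define $A',A,f(A')$. ∎

The next lemma lets us work one cell at a time.

**Lemma 3.**

(a) *Let $(K,R)$ be a serial and transitive frame. For each $k\in K$ let $C_k$ be a limited cell with a chosen state $s_k$. There is a Trust model, made of disjoint copies of the $C_k$, in which the successors of $s_k$ are exactly the $s_l$ with $kRl$.*

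(b) *Let a formula $\alpha$ over $Q$ hold at a state $s$ of a Trust model. Suppose each cell containing $s$ or a successor of $s$ has the $Q$-type of some member of a class $\mathcal K$ of limited cells. Then $\alpha$ is satisfiable in a Trust model whose cells are copies of members of $\mathcal K$.*

*Proof.* (a) Let every state of $C_k$ access exactly the $s_l$ with $kRl$. This relation is serial and transitive.

(b) Let $K$ consist of $s$ and its successors. For $k\in K$ choose $C_k\in\mathcal K$ with the type of the cell of $k$, and $s_k\in C_k$ with the $Q$-valuation of $k$. Apply (a). By induction, $k$ and $s_k$ satisfy the same formulas over $Q$. ∎

## 5 Soundness and completeness

We first realize types by profiles.

**Lemma 4.** *Let $(\Omega,f)$ be the $Q$-type of a limited cell. Then it is also the $Q$-type of:*

(a) *a $\mathsf{Veto}$-cell;*

(b) *a limited $\mathsf{Maj}$-cell;*

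(c) *a $\mathsf{Both}$-cell, if* (C3) *holds;*

(d) *a $\mathsf{Dict}$-cell, if* (C4) *holds.*

*Proof.* Variables outside $Q$ will be false everywhere, so a cell of the right type is limited by (C1). Call $(A,a)$ a *demand* if $a\in f(A)$, and number the demands $\ell=1,2,\dots$. By (C2), for every $X\subseteq\Omega$,
$$f(X)=\{a: a\in X\subseteq A\text{ for some demand }(A,a)\}.\tag{1}$$
Call an enumeration $a_1,\dots,a_n$ of $\Omega$ *greedy* if $a_j\in f(\{a_j,\dots,a_n\})$ for all $j$. Greedy enumerations exist by (C1). By (C2), the first member of a non-empty $X$ in a greedy enumeration lies in $f(X)$.

(a) Fix a greedy enumeration. For each demand $(A,a)$ form a *block* of states $w,z_1,\dots,z_n$, with valuations $a,a_1,\dots,a_n$ and scores
$$w=(0,0,0),\qquad z_j=\begin{cases}(n+1-j,\,-j,\,j)&\text{if }a_j\notin A,\\ (n+1-j,\,-j,\,-j)&\text{if }a_j\in A.\end{cases}$$
Under $\mathsf{Veto}$ we have $z_i\succ z_j$ iff $i<j$, and $z_j\succ w$ iff $a_j\notin A$. The state $w$ beats nothing.

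Translate the $\ell$-th block by $\ell(2n+1)(1,-1,-1)$. Between different blocks, factor 1 now opposes both other factors, so no state beats a state of another block. In each block, the unbeaten $X$-states are the first $z_j$ with $a_j\in X$, together with $w$ if $a\in X\subseteq A$. By (1) and greediness, their valuations, taken over all blocks, form $f(X)$.

(b) For the $\ell$-th demand $(A,a)$ take a state $w_\ell=(10\ell,-10\ell,0)$ with valuation $a$. For each $b\in\Omega\setminus A$ add three states with valuation $b$ and scores
$$w_\ell+(1,2,-1),\qquad w_\ell+(2,3,-3),\qquad w_\ell+(3,1,-2).$$
Under $\mathsf{Maj}$ the second beats the first, the third beats the second, and the first beats the third. So none of them is ever an unbeaten $X$-state.

All three beat $w_\ell$. They beat no other $w_{\ell'}$, since they score lower on factor 3 and on one of factors 1 and 2. The states $w_\ell$ are pairwise incomparable. Hence $w_\ell$ is an unbeaten $X$-state iff $a\in X\subseteq A$, and (1) applies. Every $a\in\Omega$ occurs, because $(\{a\},a)$ is a demand.

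(c) This is the Aizerman–Malishevski decomposition [1]. Given a demand $(A,a)$, build a greedy enumeration by choosing outside $A$ for as long as possible. When this stops, the remaining set $A'$ satisfies $f(A')\subseteq A\subseteq A'$. By (C3) we may choose $a$ next, so that $a$ is the first member of $A$.

Represent the completed enumeration by a block of states $z_j=(-j,-j)$ with valuations $a_j$. Translate the $\ell$-th block by $\ell(2n+1)(1,-1)$. Under $\mathsf{Both}$ the blocks are mutually incomparable chains. The first $X$-state of each has its valuation in $f(X)$, and the block for $(X,a)$ supplies $a$.

(d) Partition $\Omega$ into layers $L_1=f(\Omega)$, $L_2=f(\Omega\setminus L_1)$, and so on. Take one state for each valuation, with score $-j$ on $L_j$. If $L_j$ is the first layer that meets $X$, then (C1), (C2) and (C4) give $f(X)=X\cap L_j$, as required. ∎

**Theorem 1 (Soundness and completeness).** *Let $\mathcal W$ be a rule.*

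(a) *If $\mathcal W$ is a dictatorship, then $L(\mathcal W)=L^{ac}(\mathcal W)=\mathrm{SBTrust}+\mathbf{RM}$.*

(b) *If $\mathcal W$ is an oligarchy, then $L(\mathcal W)=L^{ac}(\mathcal W)=\mathrm{SBTrust}+\mathbf{CM}$.*

(c) *If $\mathcal W$ is generic, then $L(\mathcal W)=L^{ac}(\mathcal W)=\mathrm{SBTrust}$.*

(d) *If $\mathcal W$ is a triumvirate, then $L(\mathcal W)=\mathrm{SBTrust}$.*

*Proof. Soundness.* Only the additional axioms need checking. Under a dictatorship, $\mathit{most}$ selects the states with the dictator's highest score. So if $\mathit{most}(\|\varphi\|)$ contains a $\psi$-state, it includes $\mathit{most}(\|\varphi\land\psi\|)$. This gives **RM**.

Under an oligarchy, $\succ$ is transitive. By finiteness, every $\varphi$-state outside $\mathit{most}(\|\varphi\|)$ is beaten by one inside. If $\varphi\leadsto\psi$ holds, the latter is a $\psi$-state. Hence $\mathit{most}(\|\varphi\land\psi\|)\subseteq\mathit{most}(\|\varphi\|)$, which gives **CM**.

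*Completeness.* Let $\alpha$ be consistent in the relevant system, and let $Q$ be its set of variables. Fix finitely many representatives of the propositional formulas over $Q$ up to equivalence. Let $\sigma$ be the conjunction of the instances of the additional axiom formed from them, or $\top$ if there is no additional axiom.

The system proves $\sigma\land B\sigma$, so $\alpha\land\sigma\land B\sigma$ is consistent in SBTrust. By Fact 1 it holds at some state $s$. The cells of $s$ and of its successors satisfy $\sigma$. By Lemmas 2, 4 and 1, each has the type of a limited $\mathcal W$-cell, which is acyclic in cases (a)–(c). Lemma 3(b) finishes the proof. ∎

The three systems are distinct. Example 1 refutes **CM**. The $\mathsf{Both}$-cell with states $(0,0),(1,1),(2,-1)$ refutes **RM**, if $\varphi=\top$, $\psi$ fails only at $(1,1)$, and $\chi$ fails only at $(0,0)$. Since $\mathsf{Dict}$-cells are transitive, $\mathrm{SBTrust}+\mathbf{RM}$ contains **CM**.

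**Corollary 1.** *Three is the least number of factors of a rule whose logic is SBTrust, with or without acyclicity.*

*Proof.* The rule $\mathsf{Veto}$ is generic. A rule on at most two factors is a dictatorship or an oligarchy. ∎

The agent may also be uncertain about the profile, since she may consider several cells possible. This hides some of the differences between rules. A *trust formula* is a Boolean combination of variables and formulas $T_\varphi\psi$.

**Theorem 2.** *If $\mathcal W$ is a dictatorship or an oligarchy, then $L(\mathcal W)$ and $L^{ac}(\mathcal W)$ contain the same trust formulas as $\mathrm{SBTrust}+\mathbf{CM}$. For every other rule they contain the same trust formulas as SBTrust. These two sets differ.*

*Proof.* By Theorem 1, the first two claims reduce to the following statements about a trust formula $\alpha$.

- If $\alpha$ is satisfiable in a Trust model, it is satisfiable in an acyclic $\mathsf{Maj}$-model.
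- If $\alpha$ is satisfiable in a $\mathsf{Both}$-model, it is satisfiable in a $\mathsf{Dict}$-model.

Let $\alpha$ hold at $s$, and let $Q$ be its set of variables. For each successor $t$ of $s$, take the blocks that Lemma 4(a), respectively 4(c), builds from the type of the cell of $t$. Make each block a separate cell, and mark in it the state $z_j$ with the valuation of $t$. Add a one-state cell $\{s'\}$ with the valuation of $s$. Let every state access exactly the marked states.

A support formula over $Q$ holds in the cell of $t$ iff it holds in all the corresponding blocks. So $s$ and $s'$ agree on all formulas $B\varphi$ and $B(\varphi\leadsto\psi)$ over $Q$, and $s'$ satisfies $\alpha$.

A block from Lemma 4(c) is a chain, hence a $\mathsf{Dict}$-cell. A block from Lemma 4(a) becomes a $\mathsf{Maj}$-cell with the same acyclic relation when its negative third scores are replaced by $0$.

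Finally, **CM** yields $(T_\varphi\psi\land T_\varphi\chi\land T_\psi\psi)\to T_{\varphi\land\psi}\chi$. This fails in Example 1 for $\varphi=\mathit{Def}$, $\psi=\mathit{Ref}$ and $\chi=\neg\mathit{Good}$, if every state accesses only $s_1$. ∎

## 6 Axiomatizability and complexity of acyclic majority

Only $L^{ac}(\mathsf{Maj})$ remains. Lemma 4(b) uses cycles among states with the same valuation, which limitedness cannot detect. We now show that cycles are unavoidable, and that no finite list of axioms captures the effect of excluding them.

The proof uses digraphs that are locally acyclic but hard to colour. The use of high girth and high chromatic number against axiomatizations is familiar from Hodkinson and Venema [7]. All our digraphs are finite and loopless. A set of vertices is *acyclic* if it contains no directed cycle. The next lemma is known in stronger form [4], and a direct proof is in the appendix.

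**Lemma 5.** *For every $g\geq2$ there is a digraph with no directed cycle of length less than $g$ whose vertex set is not a union of 18 acyclic sets.*

**Definition 6.** Let $D=(U,E)$ be a digraph. Take variables $p_v,q_v,r_v$ for $v\in U$, and put
$$\eta_v:=r_v\lor\bigvee_{u\in U}p_u\lor\bigvee_{(u,v)\in E}q_u,$$
$$\delta_D:=\bigwedge_{v\in U}\Big(\neg(\eta_v\leadsto\neg p_v)\ \land\ ((p_v\lor q_v)\leadsto\neg p_v)\ \land\ ((q_v\lor r_v)\leadsto\neg q_v)\Big).$$
The frame $\mathcal F_D$ has states $w_v,x_v,y_v$ for $v\in U$, and exactly the following comparisons:

- $y_v\succ x_v$ and $x_v\succ w_v$;
- $x_u\succ w_v$ and $y_u\succ w_v$, whenever $u\ne v$ and $(u,v)\notin E$.

The frame $\mathcal F_D$ is acyclic. It satisfies $\delta_D$ when $p_v,q_v,r_v$ are true only at $w_v,x_v,y_v$, respectively. Indeed, no $\eta_v$-state beats $w_v$, while $x_v\succ w_v$ and $y_v\succ x_v$.

**Lemma 6.** *If $\delta_D$ holds in an acyclic $\mathsf{Maj}$-cell, then $U$ is a union of 18 acyclic sets.*

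*Proof.* We first choose three states for each $v\in U$. The first conjunct gives a $p_v$-state $w_v\in\mathit{most}(\|\eta_v\|)$. By the second, some $(p_v\lor q_v)$-state beats $w_v$. It must be a $q_v$-state, since $p_v$ implies $\eta_v$. By acyclicity, we can choose $x_v$ unbeaten within the set of $q_v$-states that beat $w_v$.

By the third conjunct, some $(q_v\lor r_v)$-state $y_v$ beats $x_v$. It does not beat $w_v$: for a $q_v$-state this follows from the choice of $x_v$, and for an $r_v$-state from the choice of $w_v$. Altogether,
$$y_v\succ x_v\succ w_v,\qquad y_v\not\succ w_v,\qquad w_u\not\succ w_v\ \text{ for all }u,\qquad x_u\not\succ w_v\ \text{ for }(u,v)\in E.$$

If every score of $x_v$ were at least that of $w_v$, then $y_v$ would beat $w_v$. So $x_v$ scores lower than $w_v$ on one factor $i(v)$, and higher on the other two.

Fix $v_0\in U$. Two states that differ in all three scores are comparable, so $w_v$ agrees with $w_{v_0}$ on some factor $j(v)$. Partition $U$ into nine classes according to the pair $(i,j)=(i(v),j(v))$. Within a class, all the $w_v$ have the same $j$-th score.

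*Case $i\neq j$.* Let $l$ be the remaining factor, and let $(u,v)$ be an arc within the class. We have $x_u^j>w_u^j=w_v^j$. Since $x_u\not\succ w_v$, it follows that $w_v^l\geq x_u^l>w_u^l$. The $l$-th score thus increases along arcs, and the class is acyclic.

*Case $i=j$.* By symmetry assume $i=3$. Fix a strict linear order $\gg$ on the cell that extends $\succ$. For $u,t$ in the class,
$$w_u\gg w_t\quad\text{implies}\quad w_t^1\leq x_u^1\ \text{ and }\ w_t^2\le x_u^2.\tag{2}$$
Indeed, $x_u\gg w_u\gg w_t$ gives $w_t\not\succ x_u$, while $w_t^3=w_u^3>x_u^3$.

Let $\rho(u)$ be the set of those $c\in\{1,2\}$ such that $w_u^c\geq w_t^c$ for every $t$ in the class with $w_u\gg w_t$. Split the class into four parts according to $\rho$.

Let $(u,v)$ be an arc within a part. The states $w_u$ and $w_v$ differ, since $x_u$ beats only the first. Suppose $w_u\gg w_v$. As $x_u\not\succ w_v$, there is $c\in\{1,2\}$ with $w_v^c\geq x_u^c>w_u^c$. Hence $c\notin\rho(u)$. But for every $t$ in the class with $w_v\gg w_t$, (2) gives $w_t^c\leq x_u^c\leq w_v^c$. Hence $c\in\rho(v)$, a contradiction. So $w_v\gg w_u$ for every such arc, and each part is acyclic.

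The six classes of the first kind and the three of the second give $6+3\cdot4=18$ acyclic sets. ∎

**Example 2.** Let $D$ have 19 vertices and all arcs between distinct vertices. Then $\neg\delta_D$ is valid for acyclic majorities of three. It is not a theorem of SBTrust, as it fails in $\mathcal F_D$.

When $D$ has no short cycles, formulas with few variables cannot detect this obstruction.

**Lemma 7.** *Let $|Q|\le n$, and let $D$ have no directed cycle of length at most $2^{n+2^n}$. Under every valuation, $\mathcal F_D$ has the $Q$-type of an acyclic $\mathsf{Maj}$-cell.*

*Proof.* Let $(\Omega,f)$ be the type. There are at most $2^{n+2^n}$ pairs $(A,a)$ with $a\in f(A)$. For each, select a state with valuation $a$ that no $A$-state beats. Let $U_0$ be the set of those $v$ for which $w_v$ is selected, and delete all $w_v$ with $v\notin U_0$. The deleted states beat nothing, so the resulting cell $C$ has the same type.

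The set $U_0$ is too small to contain a cycle. Identify it with $\{1,\dots,k\}$ so that its arcs lead from smaller to larger numbers. Form the following lists of copies of states of $C$, each copy carrying the valuation of its original.

- For $v=1,\dots,k$, list number $v$ starts with a copy of $w_v$. It continues with copies of all $x_u$ such that $u\in U\setminus\{v\}$ and $(u,v)\notin E$. It ends with copies of $y_u$ for the same $u$.
- For each $u\in U$, a further list consists of a copy of $x_u$ followed by a copy of $y_u$. These lists are numbered $k+1,\dots,M$.

Give the members of list $\ell$ the scores $(\ell+\varepsilon,-\ell+\varepsilon,0)$, where $\varepsilon\in[0,\frac12)$ increases strictly along the list. For each $u\in U_0$ add one more copy of $x_u$, with scores
$$\hat x_u=(u+\tfrac12,\,-M-u,\,1).$$
Under $\mathsf{Maj}$ the comparisons are exactly these:

- within a list, later states beat earlier ones;
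- $\hat x_u$ beats all states of the lists $\ell\leq u$;
- $\hat x_u$ is beaten by all states of the lists $\ell>u$.

The winner always has the higher first score, so the new cell is acyclic. It has two further properties.

(i) *If $t\succ s$ in $C$, then every copy of $s$ is beaten by a copy of $t$.* The only copy of $w_v$ is beaten by $\hat x_v$ and by the rest of list $v$. These include copies of all states that beat $w_v$ in $C$. A copy of $x_u$ in a list is beaten by the copy of $y_u$ in that list. The state $\hat x_u$ is beaten by the copy of $y_u$ in a list $\ell>k$. No state beats $y_u$ in $C$.

(ii) *Every state $s$ of $C$ has a copy that is beaten only by copies of states that beat $s$.* For $x_u$ and $y_u$, take their copies in the lists $\ell>k$. The copy of $w_v$ is beaten only by the rest of list $v$ and by the $\hat x_u$ with $u\geq v$. Such a pair $(u,v)$ is not an arc, so $x_u\succ w_v$ in $C$.

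By (i) and (ii), a state of $C$ is an unbeaten $A$-state iff one of its copies is. Hence the types coincide. ∎

**Theorem 3 (Non-finite axiomatizability).** *If there is a common bound on the number of variables in the formulas of $\Sigma$, then $L^{ac}(\mathsf{Maj})\neq\mathrm{SBTrust}+\Sigma$. In particular, $L^{ac}(\mathsf{Maj})$ is not finitely axiomatizable over SBTrust, and*
$$\mathrm{SBTrust}\subsetneq L^{ac}(\mathsf{Maj})\subsetneq\mathrm{SBTrust}+\mathbf{CM}.$$

*Proof.* Suppose $L^{ac}(\mathsf{Maj})=\mathrm{SBTrust}+\Sigma$, where each member of $\Sigma$ has at most $n$ variables. Take $D$ from Lemma 5 with $g>2^{n+2^n}$. Regard $\mathcal F_D$ as a frame with a single cell, with the identity as $R$.

Every member of $\Sigma$ holds throughout this frame under every valuation. Otherwise Lemmas 7 and 3(b) would refute it in an acyclic $\mathsf{Maj}$-model. A substitution amounts to a change of valuation, and the inference rules preserve truth in a model. Hence all of $\mathrm{SBTrust}+\Sigma$ is valid on the frame. But $\neg\delta_D$ belongs to $L^{ac}(\mathsf{Maj})$ by Lemma 6, and it is not valid on the frame. This is a contradiction.

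The two inclusions follow from Fact 1 and from Theorem 1(b), since $\mathsf{Maj}$ simulates $\mathsf{Both}$. They are strict by the first claim. ∎

**Corollary 2.** *Let the winning coalitions be those containing more than half of $k$ factors. The logic of acyclic models is $\mathrm{SBTrust}+\mathbf{RM}$ for $k=1$, $\mathrm{SBTrust}+\mathbf{CM}$ for $k=2$, and SBTrust for $k\geq4$. It is finitely axiomatizable over SBTrust iff $k\neq3$.*

We turn to complexity. The exceptional logic still has small cells.

**Lemma 8.** *Given an acyclic $\mathsf{Maj}$-cell, a state $s_0$ of it, and $m$ support formulas, there is an acyclic $\mathsf{Maj}$-cell with at most $m+1+m(2m+3)^3$ states that gives these formulas the same truth values and has a state with the valuation of $s_0$.*

*Proof.* See the appendix. ∎

**Theorem 4.** *Membership in $L^{ac}(\mathsf{Maj})$ is PSPACE-complete. For formulas without $B$ it is coNP-complete.*

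*Proof.* Call the variables and support subformulas of $\alpha$ its *atoms*. Call an assignment to the atoms *realizable* if it is the assignment at some state of an acyclic $\mathsf{Maj}$-cell. Realizability is in NP: guess a cell of the size given by Lemma 8, with ranks as scores, and check acyclicity and the truth values. This gives the coNP upper bound. Hardness is inherited from propositional logic.

By the Cook–Levin construction, we can compute in polynomial time a propositional formula $\theta$, with auxiliary variables, whose models project onto exactly the realizable assignments. Let $\alpha'$ be $\alpha$ with its support subformulas treated as variables. Then $\alpha$ is satisfiable in an acyclic $\mathsf{Maj}$-model iff $\alpha'\land\theta\land B\theta$ is satisfiable in $\mathbb{KD}4$. From left to right, choose suitable values of the auxiliary variables at each state. From right to left, restrict to the satisfying world and its successors, realize the assignment at each of them in a cell, and apply Lemma 3(a).

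Since $\mathbb{KD}4$ is PSPACE-complete [9, 15], the upper bound follows. One-state cells show that the support-free fragment of $L^{ac}(\mathsf{Maj})$ is $\mathbb{KD}4$, which gives hardness. ∎

**Remark 1.** One may instead let indifferent factors abstain, so that $s\succ t$ iff more of the $k$ factors favour $s$ than $t$. Corollary 2 also holds for this rule.

- For $k=1$ nothing changes. For $k=2$ the relation is transitive, and the profile of Lemma 4(c) has no ties.
- For $k\geq4$, take the profile of Lemma 4(a), which has no ties. Duplicate its first factor and make any further factors uniform.
- For $k=3$ the rule differs from $\mathsf{Maj}$ only on pairs of states that differ in exactly one score. The construction of Lemma 7 has no such pairs, and the proof of Lemma 6 applies unchanged.

## 7 Conclusions and Future Works

On finite cells, SBTrust is exactly the logic of three probability distributions combined as in Example 1: one factor has a veto and needs the agreement of either of the other two. Limitedness is automatic under this rule. Among all proper simple games, **CM** is valid precisely for dictatorships and oligarchies. Once these are excluded, the choice of rule has no effect on the logic of limited models. For acyclic models, the majority of three is the only exception.

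We have not given an explicit infinite axiomatization of $L^{ac}(\mathsf{Maj})$, nor tried to optimize the constant 18. It would also be interesting to classify the rules that distinguish abstention from opposition, of which Remark 1 treats one family, and the rules that use the sizes of the differences in probability.

## References

1. M. A. Aizerman and A. V. Malishevski. General theory of best variants choice: some aspects. *IEEE Transactions on Automatic Control* 26, 1981.
2. A. Aldini, A. Ciabattoni, D. Pichler and M. Tagliaferri. Support + Belief = Decision Trust. *SIROCCO 2025*, LNCS, pp. 3–22. Preprint on arXiv, 2024.
3. H. Andréka, M. Ryan and P.-Y. Schobbens. Operators and laws for combining preference relations. *Journal of Logic and Computation* 12, 2002.
4. D. Bokal, G. Fijavž, M. Juvan, P. M. Kayll and B. Mohar. The circular chromatic number of a digraph. *Journal of Graph Theory* 46, 2004.
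5. J. Doyle and M. P. Wellman. Impediments to universal preference-based default theories. *Artificial Intelligence* 49, 1991.
6. N. Friedman and J. Y. Halpern. On the complexity of conditional logics. *KR 1994*.
7. I. Hodkinson and Y. Venema. Canonical varieties with no canonical axiomatisation. *Transactions of the AMS* 357, 2005.
8. S. Kraus, D. Lehmann and M. Magidor. Nonmonotonic reasoning, preferential models and cumulative logics. *Artificial Intelligence* 44, 1990.
9. R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6, 1977.
10. D. Lehmann and M. Magidor. What does a conditional knowledge base entail? *Artificial Intelligence* 55, 1992.
11. S. Lindström. A semantic approach to nonmonotonic reasoning: inference operations and choice. *Theoria* 88, 2022.
12. J. Marti. Conditional logic is complete for convexity in the plane. *Review of Symbolic Logic* 16, 2023.
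13. D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica* 21, 1953.
14. L. S. Moss and A. P. Pedersen. Measurable majorities are not finitely axiomatizable. arXiv:2606.25954, 2026.
15. L. A. Nguyen. On the complexity of fragments of modal logics. *Advances in Modal Logic* 5, 2005.
16. X. Parent. Completeness of Åqvist's systems E and F. *Review of Symbolic Logic* 8, 2015.
17. M. Pauly. Axiomatizing collective judgment sets in a minimal logical language. *Synthese* 158, 2007.
18. D. Rozplokhas. LEGO-like small model constructions for Åqvist's logics. arXiv:2404.18205, 2024.
19. R. Stearns. The voting problem. *American Mathematical Monthly* 66, 1959.

## A Technical appendix: remaining proofs

*Proof of Lemma 5.* Choose $d$ with $18(g-1)^d<g^d$, and let $U=(\mathbb Z/g\mathbb Z)^d$. For $u\neq v$, let $(u,v)$ be an arc iff $v_i=u_i+1$ at the first position $i$ where they differ.

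Given a directed cycle, consider the first position that is not constant on it. Along each arc of the cycle, this entry stays fixed or increases by $1$. It therefore takes all $g$ values, and the cycle has length at least $g$.

An acyclic set omits some value in the first position, since choosing one vertex for each value would give a cycle. By induction on $d$, it has at most $(g-1)^{d-1}$ vertices for each of the other values. So it has at most $(g-1)^d$ vertices, and 18 such sets cannot cover $U$. ∎

*Proof of Lemma 8.* Let the formulas be $\varphi_j\leadsto\psi_j$ for $j=1,\dots,m$. Let $Z$ consist of $s_0$ and, for each false formula, one state in $\mathit{most}(\|\varphi_j\|)\setminus\|\psi_j\|$.

For each factor, the scores of the members of $Z$ divide the real line into at most $2m+3$ *pieces*: these scores themselves and the open intervals that remain. A *box* is a choice of one piece for each factor. Each state lies in one of at most $(2m+3)^3$ boxes.

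Fix a strict linear order $\gg$ that extends $\succ$. For each factor and each open interval, reassign the scores lying in that interval so that they stay inside it and $\gg$-greater states get strictly higher scores. Let $\succ'$ be the new majority relation. It has three properties.

1. We have ${\succ}\subseteq{\succ'}\subseteq{\gg}$, so $\succ'$ is acyclic. Indeed, if $s\gg t$, then each factor either keeps its verdict on this pair or now favours $s$.
2. Comparisons involving a member of $Z$ are unchanged.
3. If $s\gg t$ and both lie in the same box, then every new score of $s$ is at least that of $t$. Hence $t\succ' u$ implies $s\succ' u$.

Keep $Z$ and, for each box and each $j$, the $\gg$-greatest $\varphi_j$-state of the box, if there is one. Discard all other states. The resulting cell is acyclic and satisfies the size bound.

A false formula stays false, since by property 2 its witness in $Z$ is still unbeaten among the $\varphi_j$-states. Now suppose $\varphi_j\leadsto\psi_j$ was true, and let $u$ be a retained state satisfying $\varphi_j\land\neg\psi_j$. In the original cell, $t\succ u$ for some $\varphi_j$-state $t$. Property 1 gives $t\succ' u$. By property 3, the $\gg$-greatest $\varphi_j$-state in the box of $t$ also beats $u$, and this state was retained. So the formula stays true. ∎
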